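\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bd}{b^{\dagger}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Price of an Unknown Noise Level in Convex Regularization: A Sharp Inner Level Bound under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizing an ill-posed least squares problem produces a path of solutions, and one must decide what to keep, often without knowing the noise level. We study this decision for any matrix, convex penalty and convex constraint set, with $m$ observations in Gaussian white noise. The error is measured at the inner level: it is the distance from the fitted data to the exact data, divided by the size of the noise. Let $e^*$ be the smallest error on the Tikhonov path. We develop a scheme that uses one data vector and no noise level, and returns an average of regularized solutions for perturbed data. If $e^*$ is bounded by a constant less than $1$, then with high probability its error is at most
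\[
\frac{e^*}{\sqrt{1-(e^*)^2}}+\mathcal{O}\big(m^{-1/4}\sqrt{\ln m}\big).
\]
Among continuous functions of $e^*$ that vanish at zero, the leading term is the smallest that any estimator can guarantee. Another setting of the scheme gives $e^*+\mathcal{O}((e^*)^3+\sqrt{\ln m/m})$, and the last term is necessary in the worst case even when the noise level is known. We also show that Stein's risk estimate and generalized cross-validation can fail completely on this class, and that no such guarantee holds for the error in the solution itself. For strongly convex penalties on compact product sets, the scheme can be run with randomized block coordinate iterative regularization.
\end{abstract}

\section{Introduction}

Consider the bilevel formulation of a linear inverse problem,
\begin{equation}\label{bilevel}\tag{$P^g_f$}
\text{minimize } g(x)\quad\text{s.t.}\quad x\in\argmin\big\{f(x)\triangleq\|Ax-\bd\|^2: x\in X\big\},
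\end{equation}
where $A\in\mathbb{R}^{m\times n}$. Only a noisy version $b$ of the exact data $\bd$ is available. For $y\in\mathbb{R}^m$ and $\eta>0$, let $x_\eta(y)$ solve
\begin{equation}\label{reg}\tag{$P_\eta$}
\text{minimize } \tfrac12\|Ax-y\|^2+\eta g(x)\quad\text{s.t.}\quad x\in X.
\end{equation}

\begin{assumption}\label{as}
\begin{itemize}
\item[(a)] $X\subseteq\mathbb{R}^n$ is nonempty, closed and convex.
\item[(b)] $g:\mathbb{R}^n\to\mathbb{R}$ is convex, and \eqref{reg} has a minimizer for all $y$ and $\eta>0$. The latter is automatic if $g$ is coercive or $X$ is compact.
\item[(c)] $b=\bd+\sigma z$ with $z\sim N(0,I_m)$. Both $\bd\in\mathbb{R}^m$ and $\sigma>0$ are unknown.
\end{itemize}
\end{assumption}

We judge a point by the inner level objective for the exact data, relative to the noise:
\[
e(x)\triangleq\frac{\|Ax-\bd\|}{\sigma\sqrt m},\qquad e^*\triangleq\inf_{\eta>0}e\big(x_\eta(b)\big).
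\]
Thus $e^*$ is the error of an oracle that sees both $b$ and $\bd$ before choosing $\eta$. The raw data have relative error close to $1$, so $e^*<1$ says that regularization is of some use. We ask how close to $e^*$ one can come without knowing $\bd$ or $\sigma$. The answer is given by the function
\[
\Psi(e)\triangleq\frac{e}{\sqrt{1-e^2}},\qquad 0\le e<1.
\]

\subsection{Motivating examples}

\noindent(i) {\bf Image deblurring}: Here $A$ is a blur, $X$ is a box, and $g$ may combine $\|x\|^2$ with total variation. Kaushik and Yousefian \cite{KY} treat \eqref{bilevel} by a randomized block coordinate iterative regularized gradient method (RB-IRG), which decreases $\eta$ during a single run. They point out that this replaces the choice of $\eta$ by the choice of a stopping iteration, and they suggest saving images along the run and inspecting them. We replace the inspection by a rule with a guarantee.

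\smallskip
\noindent(ii) {\bf High-dimensional constrained regression}: Here $A$ is a fixed design, possibly with $n\gg m$, and $g$ is an $\ell_1$, group or nuclear norm. The set $X$ may be described by nonlinear convex constraints. Our bounds do not depend on $n$ or on the conditioning of $A$.

\subsection{Existing methods}

With exact data, near-optimal methods for approximately solving \eqref{bilevel} are known \cite{ZCXZ}. With noisy data, stochastic iterations are commonly stopped by a discrepancy principle, which takes the noise level as an input; see \cite{JPS,Jin} for recent results. Bakushinskii \cite{Bak} showed that for ill-posed problems no rule that ignores the noise level converges under worst-case noise.

Under random noise, much is known when the fit is \emph{linear} in $b$. For ridge regression, generalized cross-validation (GCV) \cite{GHW} is asymptotically optimal under spectral conditions \cite{Li}. Kneip \cite{Kneip} and Bellec and Yang \cite{BY} proved sharp bounds for ordered linear smoothers with $\sigma$ known. Arlot and Bach \cite{AB} treated families of linear estimators with $\sigma$ unknown. Constraints and nonsmooth penalties destroy linearity. Bellec and Zhang \cite{BZ} analyzed Stein's unbiased risk estimate (SURE) for finitely many Lipschitz estimators with $\sigma$ known. Unknown $\sigma$ has been handled for special penalties or random designs, for example in \cite{BCW,BEM}.

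The closest work is that of Tachella, Davies and Jacques \cite{TDJ}, where the function $\Psi$ already appears. For a given signal distribution, they show that the best denoiser with zero expected divergence has relative error $\Psi(e)$, where $e$ is the Bayes error. They also observe that a Gaussian signal cannot be told apart from noise. Their denoiser is built from the distribution of $b$. We have one data vector, an arbitrary fixed $\bd$, and a benchmark chosen in hindsight. Table \ref{tab} compares these results.

Our scheme borrows three ideas. Probing a solver with artificial noise comes from Monte Carlo GCV \cite{Gir}. Splitting one Gaussian observation into two independent ones is the coupled bootstrap, or data fission \cite{OLT,LDWR}. Our weights are a variant of $Q$-aggregation \cite{DRZ}. The splitting requires $\sigma$, which cannot be estimated consistently here. The main point of our analysis is to determine the effect of splitting with a biased estimate of $\sigma$.

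\begin{table}[t]
\centering\small
\caption{Guarantees for the inner level error}\label{tab}
\begin{tabular}{l|l|l|l}
\hline
Ref. & Estimators & $\sigma$ & Guarantee\\ \hline
\cite{Li} & ridge & unknown & asymptotic, under spectral conditions\\
\cite{BY} & ordered linear smoothers & known & excess squared risk $\mathcal{O}(\sigma^2)$\\
\cite{BZ} & finitely many, Lipschitz & known & oracle inequality for SURE\\
\cite{TDJ} & built from the law of $b$ & unknown & population error $\Psi(\text{Bayes error})$\\
{\bf This work} & whole path, any convex $g$, $X$ & unknown & $\Psi(e^*)+o(1)$ if $e^*\le1-\kappa$; sharp\\ \hline
\end{tabular}
\end{table}

\subsection{Main contributions}

(I) We develop a probe and average scheme (PA). Under Assumption \ref{as}, for every fixed $\kappa\in(0,1)$, it satisfies $e(\hat x)\le\Psi(e^*)+o(1)$ with high probability whenever $e^*\le1-\kappa$. The bound is nonasymptotic and uniform in $A,X,g,\bd$ and $\sigma$ (Theorem \ref{main}).
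(II) No estimator can guarantee a smaller continuous function vanishing at zero, already for $A=I$ and $g=\frac12\|x\|^2$ (Theorem \ref{lowPsi}). Since $\Psi$ blows up at $1$, this is a sharp counterpart of Bakushinskii's obstruction for Gaussian noise.
(III) Another setting of PA has additive term $\mathcal{O}(\sqrt{\ln m/m})$. This order is necessary in the worst case even if $\sigma$ is known, and the same example rules out an analogous bound for the error in $x$ (Theorem \ref{lowlog}). SURE and GCV do not have the guarantee in (I) (Proposition \ref{sure}).
(IV) For strongly convex $g$ and compact product sets $X$, PA can be run with RB-IRG (Proposition \ref{irg}).

Section II presents the scheme and the preliminaries. Section III proves the upper bound and Section IV the lower bounds. Section V treats RB-IRG, and Section VI concludes.

\smallskip
\noindent{\bf Notation:} $\|\cdot\|$ is the Euclidean norm, or the operator norm of a matrix. The fit is $P_\eta(y)\triangleq Ax_\eta(y)$, which is unique by strict convexity of the squared norm. The residual is $Q_\eta(y)\triangleq y-P_\eta(y)$. A \emph{level} is a number $\tau=2^k$ with $k\in\mathbb{Z}$, and $\sigma_\tau\triangleq\sqrt{\sigma^2+\tau^2}$.

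\section{Algorithm outline}

\subsection{Proposed scheme PA}

The scheme accesses \eqref{reg} only through lists of saved solutions.

\begin{definition}\label{record}
Let $m\ge2$, $y\in\mathbb{R}^m$ and $\tau>0$. A \emph{$\tau$-record} of $y$ is a possibly empty set of at most $m^3$ points of $X$ such that:
\begin{itemize}
\item[(i)] each of its points $x$ satisfies $\|Ax-P_\eta(y)\|\le\tau$ for some $\eta>0$;
\item[(ii)] if $\|Q_\eta(y)\|\le m\tau$, then one of its points satisfies $\|Ax-P_\eta(y)\|\le\tau$.
\end{itemize}
\end{definition}

Records always exist (Remark \ref{exist}). We fix a solver that returns a $\tau$-record $\mathcal{R}_\tau(y)$ as a measurable function of $y$. Apart from $b$ and the solver, Algorithm \ref{alg} needs only an accuracy parameter $\beta$ and a failure probability $\delta$.

\begin{algorithm}[h]
\caption{Probe and average (PA)}\label{alg}
\begin{algorithmic}[1]
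\State {\bf Initialization:} Set $\lambda=4\sqrt{\ln(m/\delta)}$ and $\nu=\lambda/\sqrt m$. Draw $w\sim N(0,I_m)$ and a standard Brownian motion $W$ in $\mathbb{R}^m$, independent of each other and of $b$.
\State {\bf Probe:} For a level $\tau$, let $a(\tau)$ be the largest of $0$ and the numbers
\[
\frac{w^Tr}{\sqrt m\,\|r\|},\qquad r=b+\tau w-Ax\ne0,\quad x\in\mathcal{R}_\tau(b+\tau w).
\]
\State Start at the smallest level $\tau\ge2\|b\|/\sqrt m$, and halve $\tau$ until $a(\tau)\le\sqrt\beta$. Call the final level $\hat\tau$, and set
\[
\hat\sigma^2=\hat\tau^2\big(a(\hat\tau)-2\nu\big)^{-2}-\hat\tau^2.
\]
\State {\bf Split:} For each level $\tau\in[\hat\tau/\sqrt m,\hat\tau]$, form
\[
b_\tau=b+W(\tau^2),\qquad v_\tau=b-(\hat\sigma^2/\tau^2)\,W(\tau^2).
\]
\State Keep the points $x\in\mathcal{R}_\tau(b_\tau)$ with $\|Ax-b_\tau\|\le3\hat\sigma\sqrt m$. List them as $x_1,\dots,x_N$, with levels $\tau_1,\dots,\tau_N$. Set $u_i=Ax_i$, $\pi_i=2\lambda^2\hat\sigma^4/(\beta\tau_i^2)$, and
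\[
H_{ij}=\|u_i-v_\tau\|^2-\|u_j-v_\tau\|^2+\pi_i-\pi_j\quad\text{with }\tau=\min\{\tau_i,\tau_j\}.
\]
\State {\bf Average:} For $q$ in the unit simplex of $\mathbb{R}^N$, let $u_q=\sum_iq_iu_i$, $V(q)=\sum_iq_i\|u_i-u_q\|^2$, and
\[
\Phi_j(q)=\textstyle\sum_iq_iH_{ij}+(1-\beta)\big(\|u_q-u_j\|^2-V(q)\big).
\]
\State Choose $q$ minimizing $\max_j\Phi_j(q)$, and return $\hat x=\sum_iq_ix_i\in X$.
\end{algorithmic}
\end{algorithm}

The idea is as follows. The residual of a good fit is nearly parallel to the total noise $\sigma z+\tau w$. Its alignment with the known part $w$ therefore measures $\tau/\sigma_\tau$. An imperfect fit weakens the alignment, so $\hat\sigma$ overestimates $\sigma$. Steps 4--7 then approximately project the displaced point $\bd-(\hat\sigma^2/\sigma^2-1)\sigma z$ onto the convex hull of the saved fits. We will see that this displacement costs at most the passage from $e^*$ to $\Psi(e^*)$.

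\subsection{Preliminaries}

The first lemma restates standard properties of resolvents; see \cite{OH} for a related use of noise scaling.

\begin{lemma}[\bf Regularization path]\label{path}
Under Assumption \ref{as}(a,b), the following hold.
\begin{itemize}
\item[(a)] $P_\eta$ and $Q_\eta$ are nonexpansive, and $(y-y')^T(P_\eta(y)-P_\eta(y'))\ge0$.
\item[(b)] If $\eta\le\eta'$, then $\|P_\eta(y)-P_{\eta'}(y)\|^2\le\|Q_{\eta'}(y)\|^2-\|Q_\eta(y)\|^2$.
\item[(c)] If $t\ge1$, then $\|P_{t\eta}(v+t\xi)-v\|\le t\,\|P_\eta(v+\xi)-v\|$ for all $v,\xi\in\mathbb{R}^m$.
\end{itemize}
\end{lemma}

\begin{proof}
Optimality in \eqref{reg} means that
\begin{equation}\label{opt}
Q_\eta(y)^T\big(Ax-P_\eta(y)\big)\le\eta\big(g(x)-g(x_\eta(y))\big)\qquad\text{for all }x\in X.
\end{equation}
Dividing by $\eta$ and adding two such inequalities gives
\begin{equation}\label{mono}
\big(Q_\eta(y)/\eta-Q_{\eta'}(y')/\eta'\big)^T\big(P_\eta(y)-P_{\eta'}(y')\big)\ge0.
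\end{equation}
For $\eta=\eta'$, this says that $y-y'$ is the sum of two vectors with a nonnegative inner product, which proves (a).

Suppose that $t>1$ and $(tp-p')^T(p'-p)\ge0$. Then $\|p'-p\|^2\le(t-1)p^T(p'-p)$. Hence $p^T(p'-p)\ge0$ and $\|p'-p\|\le(t-1)\|p\|$, so
\[
\|p'-p\|^2\le\|p'\|^2-\|p\|^2\qquad\text{and}\qquad\|p'\|\le t\|p\|.
\]
By \eqref{mono}, this applies to $p=Q_\eta(y)$ and $p'=Q_{t\eta}(y)$, which gives (b). It also applies to $p=P_\eta(v+\xi)-v$ and $p'=P_{t\eta}(v+t\xi)-v$, which gives (c).
\end{proof}

\begin{remark}\label{exist}
Group the $\eta$ with $\|Q_\eta(y)\|\le m\tau$ by the integer part of $\|Q_\eta(y)\|^2/\tau^2$, and keep one $x_\eta(y)$ from each group. By Lemma \ref{path}(b), this is a $\tau$-record with at most $m^2+1$ points.
\end{remark}

\begin{lemma}[\bf Theorems 3.20 and 5.6 of \cite{BLM}]\label{gauss}
If $F:\mathbb{R}^m\to\mathbb{R}$ is $1$-Lipschitz and $z\sim N(0,I_m)$, then $\operatorname{Var}F(z)\le1$ and $\mathsf{Prob}(|F(z)-\E F(z)|>t)\le2\exp(-t^2/2)$ for all $t>0$.
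\end{lemma}

In particular, $\sqrt m-1\le\E\|z\|\le\sqrt m$. The next lemma converts the displacement into an error bound.

\begin{lemma}[\bf Projection of a displaced point]\label{geom}
Let $0<\eps<1$, $D=\Psi(\eps)^2$ and $\gamma\ge0$. Suppose that
\[
\|p^\circ\|\le\eps,\qquad\|h\|\le D,\qquad h^Tp\ge-\gamma,\qquad(p+h)^T(p-p^\circ)\le\gamma.
\]
Then $\|p\|^2\le D+2\gamma$.
\end{lemma}

\begin{proof}
We have $\eps^2/D=1-\eps^2$. Hence
\begin{align*}
2\|p\|^2+2h^Tp-2\gamma&\le2\eps\|p+h\|\le D+(1-\eps^2)\|p+h\|^2\\
&\le D+(1-\eps^2)\big(\|p\|^2+2h^Tp\big)+\eps^2D.
\end{align*}
Rearranging gives $(1+\eps^2)\|p\|^2\le(1+\eps^2)D+2\gamma-2\eps^2h^Tp\le(1+\eps^2)(D+2\gamma)$.
\end{proof}

\begin{lemma}[\bf The weights]\label{weights}
If $N\ge1$, step 7 is a convex program, and its solution satisfies $\Phi_j(q)\le0$ for all $j$.
\end{lemma}

\begin{proof}
The function $V(q)=\sum_iq_i\|u_i\|^2-\|u_q\|^2$ is concave, so each $\Phi_j$ is convex. Since $H$ is antisymmetric, $\sum_jq_j\Phi_j(q)=0$ for every $q$. By the minimax theorem over the simplex,
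\[
\min_q\max_j\Phi_j(q)=\max_{q'}\min_q\sum_jq'_j\Phi_j(q)\le\max_{q'}\sum_jq'_j\Phi_j(q')=0.\qedhere
\]
\end{proof}

\section{Error analysis of the PA scheme}

Throughout this section, Assumption \ref{as} holds and
\begin{equation}\label{param}
0<\kappa<1,\qquad0<\beta\le\kappa/16,\qquad0<\delta\le1/3,\qquad m\ge C_0\,\beta^{-2}\ln(m/\delta),
\end{equation}
where $C_0$ is large enough in terms of $\kappa$. Then $\lambda\ge4$, $m\ge C_0$, and $\omega\triangleq\nu/\beta\le4/\sqrt{C_0}$. The letter $C$ denotes constants that depend only on $\kappa$ and do not grow with $C_0$.

We first compare the random benchmark $e^*$ with the deterministic number $\bar e\triangleq\inf_{\eta>0}\E\,e(x_\eta(b))$.

\begin{lemma}[\bf Hindsight gains little]\label{hind}
With probability at least $1-\delta/4$, we have $e^*\ge\min\{\bar e,1\}-2\nu$.
\end{lemma}

\begin{proof}
By Lemma \ref{path}(b), $\|Q_\eta(b)\|$ is nondecreasing in $\eta$. For $0\le j<4m$, let $I_j$ be the interval of $\eta$ on which $\E\|Q_\eta(b)\|^2/\sigma^2\in[j,j+1)$. Let $I_{4m}$ contain the remaining $\eta$. For each nonempty $I_j$, the function
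\[
F_j(z)=\inf_{\eta\in I_j}\|P_\eta(b)-\bd\|/\sigma
\]
is $1$-Lipschitz.

Let $j<4m$. By Lemma \ref{path}(b), the squared diameter of $\{P_\eta(b):\eta\in I_j\}$ is at most $\sup_{I_j}\|Q_\eta(b)\|^2-\inf_{I_j}\|Q_\eta(b)\|^2$. By monotone convergence toward the two ends of $I_j$, this has mean at most $\sigma^2$. Therefore $\E F_j\ge\bar e\sqrt m-1$.

For $j=4m$, the function $G(z)=\inf_{I_j}\|Q_\eta(b)\|/\sigma$ is $1$-Lipschitz and has $\E G^2\ge4m$. Lemma \ref{gauss} gives $\E G\ge2\sqrt m-1$. Since $F_j\ge G-\|z\|$, we get $\E F_j\ge\sqrt m-1$.

Outside an event of probability $2(4m+1)(\delta/m)^8\le\delta/4$, every $F_j$ is at least $\E F_j-\lambda$. Finally, $e^*=\min_jF_j/\sqrt m$.
\end{proof}

\subsection{A good event}

Until Theorem \ref{main}, assume that $\bar e\le1-\kappa/2$. Fix $\eta^\circ$ with $\E\,e(x_{\eta^\circ}(b))\le\bar e+\nu$, and put
\[
\eps\triangleq\bar e+5\nu\le1-\kappa/4,\qquad D\triangleq\Psi(\eps)^2\le C\eps^2.
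\]
Call a vector $\xi\sim N(0,s^2I_m)$ with $s\ge\sigma$ \emph{typical} if
\[
(1-2\nu)s\sqrt m\le\|\xi\|\le(1+\nu)s\sqrt m,\qquad
\|P_{\eta^\circ}(\bd+\sigma\xi/s)-\bd\|\le(\bar e+2\nu)\sigma\sqrt m.
\]
Let $\mathcal{T}$ be the deterministic set of levels in $[\sigma/m,\sigma\sqrt m]$. For every $\tau\in\mathcal{T}$, whether or not the scheme uses it, define $b_\tau=b+W(\tau^2)$ and
\[
\zeta_\tau=(\sigma w-\tau z)/\sigma_\tau,\qquad\chi_\tau=\sigma z-(\sigma^2/\tau^2)W(\tau^2).
\]
These vectors are jointly Gaussian. Computing covariances shows that $\zeta_\tau\sim N(0,I_m)$ is independent of $b+\tau w$. It also shows that $\chi_\tau\sim N(0,(\sigma\sigma_\tau/\tau)^2I_m)$ is independent of the family $(b_{\tau'})_{\tau'\ge\tau}$.

Let $\mathcal{G}$ be the event that the following hold for all $\tau\le\tau'$ in $\mathcal{T}$.
\begin{itemize}
\item[(G1)] The vectors $\sigma z$, $\sigma w$, $\sigma z+\tau w$ and $\sigma z+W(\tau^2)$ are typical, and $\|b\|\ge\sigma\sqrt m/2$.
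\item[(G2)] $|\zeta_\tau^Tr|\le\lambda\|r\|$ for all $r=b+\tau w-Ax$ with $x\in\mathcal{R}_\tau(b+\tau w)$.
\item[(G3)] $|\chi_\tau^TA(x-x')|\le\lambda(\sigma\sigma_\tau/\tau)\|A(x-x')\|$ for all $x\in\mathcal{R}_\tau(b_\tau)$ and $x'\in\mathcal{R}_{\tau'}(b_{\tau'})$.
\item[(G4)] $|z^T(Ax-\bd)|\le\lambda\|Ax-\bd\|$ for all $x\in\mathcal{R}_\sigma(\bd+W(\tau^2))$.
\end{itemize}
Each inequality fails with probability at most $2\exp(-\lambda^2/2)=2(\delta/m)^8$. For (G1), use Lemma \ref{gauss} and $\E\|b\|\ge\sigma\E\|z\|$. In (G2)--(G4), the Gaussian vector is independent of the records involved, so we may condition on them. There are $\mathcal{O}(m^6\ln^2m)$ inequalities. Hence $\mathsf{Prob}(\mathcal{G})\ge1-\delta/4$.

\begin{lemma}[\bf Records contain a good point]\label{comp}
Let $\xi\sim N(0,\sigma_\tau^2I_m)$ be typical, and let $\tau\ge2\sigma_\tau/\sqrt m$. Then $\mathcal{R}_\tau(\bd+\xi)$ contains a point $x$ such that, with $r=\bd+\xi-Ax$,
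\[
\|Ax-\bd\|\le(\bar e+3\nu)\sigma_\tau\sqrt m,\qquad
0<\|r\|\le2\sigma_\tau\sqrt m,\qquad
\frac{\xi^Tr}{\|r\|}\ge(1-2\nu)\sqrt{1-\eps^2}\,\sigma_\tau\sqrt m.
\]
\end{lemma}

\begin{proof}
Let $\eta=\eta^\circ\sigma_\tau/\sigma$. Lemma \ref{path}(c) gives $\|P_\eta(\bd+\xi)-\bd\|\le(\bar e+2\nu)\sigma_\tau\sqrt m$. Thus $\|Q_\eta(\bd+\xi)\|\le2\sigma_\tau\sqrt m\le m\tau$, and Definition \ref{record}(ii) supplies $x$. The first claim follows from $\tau\le\nu\sigma_\tau\sqrt m$, and the second from $\|r-\xi\|=\|Ax-\bd\|$. For the third, note that
\begin{equation}\label{angle}
\|r-\xi\|\le c<\|\xi\|\quad\Longrightarrow\quad2\xi^Tr\ge\|r\|^2+\|\xi\|^2-c^2\ge2\|r\|\sqrt{\|\xi\|^2-c^2},
\end{equation}
and that $\bar e+3\nu\le(1-2\nu)\eps$.
\end{proof}

\subsection{The probe}

\begin{proposition}[\bf Bias of the noise estimate]\label{noise}
On $\mathcal{G}$, step 3 terminates with $\sigma\sqrt\beta/4\le\hat\tau<\sigma$, and $\Delta\triangleq\hat\sigma^2/\sigma^2-1$ satisfies
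\[
0\le\Delta\le D+C(\beta\eps^2+\omega).
\]
\end{proposition}

\begin{proof}
Let $\tau\in\mathcal{T}$, $\alpha_\tau=\tau/\sigma_\tau$ and $\xi=\sigma z+\tau w$. Then $w=\alpha_\tau\xi/\sigma_\tau+(\sigma/\sigma_\tau)\zeta_\tau$. By (G1), (G2) and Lemma \ref{comp},
\begin{equation}\label{align}
\alpha_\tau\sqrt{1-\eps^2}-3\nu\le a(\tau)\le\alpha_\tau+2\nu.
\end{equation}
If $\alpha_\tau<2/\sqrt m$, Lemma \ref{comp} is not needed, because the left side is negative.

Now let $\tau>\sigma\sqrt m$ and $\eta=\eta^\circ\tau/\sigma$. Since $\sigma w$ is typical, Lemma \ref{path}(c) gives
\[
\|Q_\eta(\bd+\tau w)-\tau w\|\le(\bar e+2\nu)\tau\sqrt m.
\]
Replacing $\bd$ by $b$ moves this residual by at most $\sigma\|z\|\le2\tau$, and its norm stays below $m\tau$. So the record supplies a residual $r$ with
\[
\|r-\tau w\|\le(\bar e+2\nu)\tau\sqrt m+3\tau\le(\bar e+3\nu)\tau\sqrt m.
\]
By \eqref{angle}, $a(\tau)\ge(1-2\nu)\sqrt{1-\eps^2}$.

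Since $1-\eps^2\ge\kappa/4$, every level $\tau\ge\sigma$ therefore has $a(\tau)\ge\sqrt{\kappa/8}-3\nu>\sqrt\beta$. The starting level is at least $\sigma$ by (G1). At the smallest level of $\mathcal{T}$, \eqref{align} gives $a(\tau)\le2/m+2\nu\le\sqrt\beta$. Hence the loop stops at some $\hat\tau<\sigma$, with $\hat\tau,2\hat\tau\in\mathcal{T}$ and $a(\hat\tau)\le\sqrt\beta<a(2\hat\tau)$.

Write $\alpha=\alpha_{\hat\tau}$. Using $\alpha_{2\hat\tau}\le2\alpha$ and \eqref{align}, we get $\sqrt\beta/4\le\alpha\le C\sqrt\beta$. Since $\sigma\le\sigma_{\hat\tau}\le\sqrt2\sigma$, it follows that $\sigma\sqrt\beta/4\le\hat\tau\le C\sigma\sqrt\beta$. Moreover, \eqref{align} gives
\[
0<\sqrt{1-\eps^2}-20\omega\le\frac{a(\hat\tau)-2\nu}{\alpha}\le1.
\]
By the definition of $\hat\sigma$,
\[
\hat\sigma^2-\sigma^2=\sigma_{\hat\tau}^2\left(\frac{\alpha^2}{(a(\hat\tau)-2\nu)^2}-1\right).
\]
This lies between $0$ and $\sigma^2(1+C\beta)(D+C\omega)$, which proves the claim.
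\end{proof}

\subsection{The average}

On $\mathcal{G}$, Proposition \ref{noise} gives $\sigma\le\hat\sigma\le C\sigma$. It also shows that each level of step 4 belongs to $\mathcal{T}$ and is less than $\sigma$, so that $\sigma_\tau\le\sqrt2\sigma$. Define the displaced point $\tilde b\triangleq\bd-\Delta\sigma z$.

\begin{lemma}[\bf Approximate projection]\label{proj}
On $\mathcal{G}$, for every $j\le N$,
\[
\|A\hat x-\tilde b\|^2+(1-2\beta)\|A\hat x-u_j\|^2\le\|u_j-\tilde b\|^2+2\pi_j.
\]
\end{lemma}

\begin{proof}
The definitions give the identity $v_\tau=\tilde b+(1+\Delta)\chi_\tau$. For $\tau=\min\{\tau_i,\tau_j\}$, (G3) yields
\[
2(1+\Delta)\,|\chi_\tau^T(u_i-u_j)|\le\frac{2\sqrt2\lambda\hat\sigma^2}{\tau}\|u_i-u_j\|\le\beta\|u_i-u_j\|^2+\pi_i+\pi_j.
\]
Consequently,
\[
\|u_i-\tilde b\|^2-\|u_j-\tilde b\|^2\le H_{ij}+\beta\|u_i-u_j\|^2+2\pi_j.
\]
Multiply by $q_i$ and sum over $i$. Since $\sum_iq_i\|u_i-v\|^2=\|u_q-v\|^2+V(q)$ for every $v$, we obtain
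\[
\|u_q-\tilde b\|^2-\|u_j-\tilde b\|^2\le\Phi_j(q)-(1-2\beta)\|u_q-u_j\|^2+2\pi_j.
\]
Now use Lemma \ref{weights} and $u_q=A\hat x$.
\end{proof}

Lemma \ref{geom} also requires that the fits have almost no negative correlation with the noise.

\begin{lemma}[\bf Correlation with the noise]\label{corr}
On $\mathcal{G}$, we have $z^T(u_i-\bd)\ge-C\lambda\sigma\sqrt m$ for every $i\le N$.
\end{lemma}

\begin{proof}
Let $\tau=\tau_i$, and choose $\eta$ with $\|u_i-P_\eta(b_\tau)\|\le\tau$. Put $y=\bd+W(\tau^2)=b_\tau-\sigma z$. By step 5, (G1) and Lemma \ref{path}(a), both $\|Q_\eta(y)\|$ and $\|P_\eta(y)-\bd\|$ are at most $C\sigma\sqrt m\le m\sigma$. Hence some $x\in\mathcal{R}_\sigma(y)$ has $\|Ax-P_\eta(y)\|\le\sigma$, and then $\|Ax-\bd\|\le C\sigma\sqrt m$. Lemma \ref{path}(a) also gives $z^T(P_\eta(b_\tau)-P_\eta(y))\ge0$. Therefore
\[
z^T(u_i-\bd)\ge z^T(Ax-\bd)-(\tau+\sigma)\|z\|,
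\]
and (G4) completes the proof.
\end{proof}

\begin{theorem}[\bf Inner level error of PA]\label{main}
For each $\kappa\in(0,1)$ there are constants $C_0$ and $C$, depending only on $\kappa$, with the following property. Let Assumption \ref{as} and \eqref{param} hold. Then, with probability at least $1-\delta$, either $e^*>1-\kappa$, or Algorithm \ref{alg} is well defined, terminates, and satisfies
\[
e(\hat x)\le\frac{e^*}{\sqrt{1-(e^*)^2}}+C\left(\beta\,(e^*)^3+\frac1\beta\sqrt{\frac{\ln(m/\delta)}{m}}\right).
\]
\end{theorem}

\begin{proof}
If $\bar e>1-\kappa/2$, then $e^*>1-\kappa$ on the event of Lemma \ref{hind}, and we are done. Otherwise, work on the intersection of that event with $\mathcal{G}$, which has probability at least $1-\delta/2$. Suppose that $e^*\le1-\kappa$.

\emph{Choice of a comparison point.} Let $\tau$ be the largest level of step 4 with $\tau^2\le\sigma^2\nu/\eps$. It exists because the smallest level is below $2\sigma/\sqrt m$. By Proposition \ref{noise},
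\[
\tau^2/\sigma^2\ge\min\{\beta/16,\ \nu/(4\eps)\}\ge8/m.
\]
So Lemma \ref{comp} applies to $\xi=\sigma z+W(\tau^2)$. The point it provides is kept in step 5, since $2\sigma_\tau\le3\hat\sigma$. Call it $x_j$, and set
\[
p=\frac{A\hat x-\bd}{\sigma\sqrt m},\qquad p^\circ=\frac{u_j-\bd}{\sigma\sqrt m},\qquad h=\frac{\Delta z}{\sqrt m},\qquad\bar\pi=\frac{2\pi_j}{\sigma^2m}.
\]
The two bounds on $\tau$ give
\[
\|p^\circ\|\le(\bar e+3\nu)\sqrt{1+\nu/\eps}\le\eps,\qquad
\bar\pi\le\frac{C\nu^2\sigma^2}{\beta\tau^2}\le C(\omega\eps+\omega^2).
\]
Proposition \ref{noise} and Lemma \ref{corr} give
\[
\|h\|\le D+C(\beta\eps^2+\omega)\le C(\eps^2+\omega),\qquad h^Tp\ge-C\Delta\nu\ge-C(\omega\eps+\omega^2).
\]

\emph{The main estimate.} We claim that
\begin{equation}\label{claim}
\|p\|^2\le D+C\Gamma,\qquad\text{where }\Gamma\triangleq\beta\eps^4+\omega\eps+\omega^2.
\end{equation}
After division by $\sigma^2m$, Lemma \ref{proj} reads
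\begin{equation}\label{normalized}
\|p\|^2+(1-2\beta)\|p-p^\circ\|^2\le\|p^\circ\|^2+2h^T(p^\circ-p)+\bar\pi.
\end{equation}
If $\|p\|^2\le\|p^\circ\|^2+\bar\pi$, then \eqref{claim} holds because $\eps^2\le D$. Otherwise, \eqref{normalized} gives $(1-2\beta)\|p-p^\circ\|\le2\|h\|$, so $\|p-p^\circ\|\le3\|h\|$. Rearranging \eqref{normalized} then gives
\[
(p+h)^T(p-p^\circ)\le\bar\pi/2+\beta\|p-p^\circ\|^2\le\bar\pi/2+9\beta\|h\|^2\le C\Gamma.
\]
Let $h_0$ be the projection of $h$ onto the ball of radius $D$ about the origin. It is a multiple of $h$ by a factor in $[0,1]$, so $h_0^Tp\ge-C\Gamma$. Also,
\[
\|h-h_0\|\,\|p-p^\circ\|\le C(\beta\eps^2+\omega)(\eps^2+\omega)\le C\Gamma.
\]
Thus Lemma \ref{geom} applies to $p$, $p^\circ$ and $h_0$ with $\gamma=C\Gamma$. This proves \eqref{claim}.

\emph{Return to $e^*$.} Since $\sqrt D=\Psi(\eps)\ge\eps$, \eqref{claim} implies
\[
e(\hat x)=\|p\|\le\Psi(\eps)+C(\beta\eps^3+\omega).
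\]
By Lemma \ref{hind}, $\eps\le e^*+7\nu\le1-\kappa/2$. The function $\Psi$ is increasing and $C$-Lipschitz on $[0,1-\kappa/2]$, and the result follows.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption \ref{as} hold, fix $\kappa\in(0,1)$, set $\delta=1/m$, and let $m$ be large enough in terms of $\kappa$. In each case below, with probability at least $1-1/m$, the condition $e^*\le1-\kappa$ implies the stated bound.
\begin{itemize}
\item[(i)] If $\beta=m^{-1/4}$, then $e(\hat x)\le\Psi(e^*)+Cm^{-1/4}\sqrt{\ln m}$.
\item[(ii)] If $\beta=\kappa/16$, then $e(\hat x)\le e^*+C\big((e^*)^3+\sqrt{\ln m/m}\big)$.
\end{itemize}
\end{corollary}

\begin{proof}
Substitute in Theorem \ref{main}. For (ii), use $\Psi(e)\le e+Ce^3$ on $[0,1-\kappa]$.
\end{proof}

\begin{remark}
The scheme in (i) does not depend on $\kappa$, so it has no parameter left to choose. If $\sigma$ is known, one may skip the probe, set $\hat\sigma=\sigma$, and take the level $\hat\tau\in[\sigma/2,\sigma)$. Then $h=0$ in \eqref{normalized}, and the conclusion of Theorem \ref{main} becomes $e(\hat x)\le e^*+C\omega$. The gap between $e^*$ and $\Psi(e^*)$ is therefore due to the unknown noise level alone.
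\end{remark}

\section{Optimality of the error bound}

In this section, an estimator is any measurable, possibly randomized, function of $b$. It may depend on $A$, $X$ and $g$. The first result uses the confusion between a Gaussian signal and noise that is noted in \cite{TDJ}.

\begin{theorem}[\bf The function $\Psi$ is optimal]\label{lowPsi}
Let $A=I_m$, $X=\mathbb{R}^m$ and $g(x)=\frac12\|x\|^2$. Let $\hat x_m$ be estimators such that $e(\hat x_m)\to0$ in probability when $\bd=0$ and $\sigma=1$, a case in which $e^*=0$. Then for every $e_0\in(0,1)$ there are $\sigma>0$ and vectors $\bd_m\in\mathbb{R}^m$ for which
\[
e^*\to e_0\qquad\text{and}\qquad e(\hat x_m)\to\Psi(e_0)\qquad\text{in probability}.
\]
\end{theorem}

\begin{proof}
Let $s=\Psi(e_0)$ and $\sigma=(1+s^2)^{-1/2}$. Draw $\bd=s\sigma z'$, where $z'\sim N(0,I_m)$ is independent of $z$. Then $b\sim N(0,I_m)$, so $\|\hat x_m\|/\sqrt m\to0$ in probability by hypothesis. Hence $e(\hat x_m)\to s$. Since $x_\eta(b)=b/(1+\eta)$, the law of large numbers gives
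\[
(e^*)^2=\inf_{0<t<1}\frac{\|tz-(1-t)sz'\|^2}{m}\ \longrightarrow\ \min_{0\le t\le1}\big(t^2+(1-t)^2s^2\big)=\frac{s^2}{1+s^2}=e_0^2.
\]
Choose $c_m\to0$ such that both quantities $e^*$ and $e(\hat x_m)$ are within $c_m$ of their limits with probability at least $1-c_m$. By Fubini's theorem, the same holds for some fixed value $\bd_m$ of $\bd$.
\end{proof}

Suppose that some estimator satisfies Corollary \ref{cor}(i) for every $\kappa$, with $\varphi(e^*)+o(1)$ on the right side, where $\varphi$ is continuous and $\varphi(0)=0$. Theorem \ref{lowPsi} shows that $\varphi\ge\Psi$ on $[0,1)$. Next we treat the additive term in Corollary \ref{cor}(ii), together with the choice of error metric.

\begin{theorem}[\bf The logarithm and the inner level metric are necessary]\label{lowlog}
Let $\sigma=1$ be known, let $m$ be large, and put $M=\lfloor m^{1/16}\rfloor$. There are a compact convex set $X\subset\mathbb{R}^m$, a strongly convex quadratic $g$, an invertible $A$ with $\|A\|=1$, and points $x^\dagger_1,\dots,x^\dagger_M\in X$ such that:
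\begin{itemize}
\item[(i)] if $\bd=Ax_j^\dagger$, then $\inf_\eta\|x_\eta(b)-x_j^\dagger\|\le2/M$ with probability $1-o(1)$, uniformly in $j$;
\item[(ii)] for every estimator $\hat x$ there is a $j$ such that, if $\bd=Ax_j^\dagger$, then with probability at least $1/2$,
\[
\|A\hat x-\bd\|\ge\tfrac1{12}\sqrt{\ln m}\qquad\text{and}\qquad\|\hat x-x_j^\dagger\|\ge M/\sqrt2.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $x=(Mq,u)$ with $q\in\mathbb{R}^M$ and $u\in\mathbb{R}^{m-M}$. Let $t_i=i/M^2$, $c=\frac12\sqrt{\ln M}$ and $\mu=M^{-10}$. Define
\begin{gather*}
X=\Big\{x:\ q\ge0,\ \sum_iq_i=1,\ \|u\|\le\sum_iq_it_i\Big\},\\
Ax=(cq,u),\qquad g(x)=\frac12\sum_iq_it_i^2+\frac\mu2\|x\|^2.
\end{gather*}
Let $x_j^\dagger=(M\mathbf{1}_j,0)$, where $\mathbf{1}_j$ is the $j$th unit vector.

(i) Split $z=(z',z'')$ in the same way, and put $B=\|z''\|$. With probability $1-o(1)$, we have $\|z'\|^2+1\le2M$ and $B\ge\sqrt m/2$. Take $\eta=B/t_j\ge M^9/2$. On $X$, the objective of \eqref{reg} with $y=b$ is at least
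\[
\frac{B^2}2-B\sum_iq_it_i+\frac\eta2\sum_iq_it_i^2=\frac{B^2-\eta t_j^2}2+\frac\eta2\sum_iq_i(t_i-t_j)^2.
\]
At the feasible point $(M\mathbf{1}_j,t_jz''/B)$, the objective is at most
\[
\frac{B^2-\eta t_j^2}2+\frac{\|z'\|^2+1}2+\eta\mu M^2.
\]
So the minimizer satisfies
\[
(1-q_j)M^{-4}\le\sum_iq_i(t_i-t_j)^2\le\frac{2M}\eta+2\mu M^2\le6M^{-8}.
\]
Its distance to $x_j^\dagger$ is at most $2M(1-q_j)+\|u\|\le12M^{-3}+1/M\le2/M$.

(ii) Fano's inequality \cite{CT} states that any test among $M$ distributions with pairwise Kullback--Leibler divergences at most $K$ has average error probability at least $1-(K+\ln2)/\ln M$. Here $K=c^2=\frac14\ln M$, so this is at least $1/2$ once $M\ge16$. Write $\hat x=(M\hat q,\hat u)$, and consider the test that selects the $\mathbf{1}_j$ nearest to $\hat q$. For some $j$, it follows that $\|\hat q-\mathbf{1}_j\|\ge1/\sqrt2$ with probability at least $1/2$. Both claims follow, since $c/\sqrt2\ge\frac1{12}\sqrt{\ln m}$ for large $m$.
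\end{proof}

In this example, $x_j^\dagger$ solves \eqref{bilevel} and $e^*=o(m^{-1/2})$ with high probability. So the term $\sqrt{\ln m/m}$ is needed even if a constant factor is allowed in front of $e^*$. This differs from unconstrained quadratic penalties, for which no logarithm is needed against the best fixed $\eta$ when $\sigma$ is known \cite{BY}. Also, the oracle's error in $x$ tends to zero, while the worst-case error of every estimator grows like a power of $m$.

Finally, we examine the two classical criteria. With $\mathrm{df}(\eta)=\operatorname{div}P_\eta(b)\in[0,m]$ and $\sigma=1$, they are, up to constants,
\[
\mathrm{SURE}(\eta)=\|Q_\eta(b)\|^2+2\,\mathrm{df}(\eta),\qquad
\mathrm{GCV}(\eta)=\frac{\|Q_\eta(b)\|^2}{(1-\mathrm{df}(\eta)/m)^2}.
\]

\begin{proposition}[\bf Failure of SURE and GCV]\label{sure}
Let $A=I_m$, $X=\mathbb{R}^m$, $\bd=0$, $\sigma=1$ and $\theta\in(0,1)$. There is a separable strongly convex $g$ for which $e^*=0$ and, with probability at least $1-\theta$, the following holds for both criteria. The infimum over $\eta>0$ is less than $\theta^2\|b\|^2$, and every $\eta$ with a value below $\theta^2\|b\|^2$ satisfies $\|x_\eta(b)-\bd\|\ge(1-\theta)\|b\|$.
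\end{proposition}

\begin{proof}
Let $\psi$ be the piecewise linear interpolant of $t^2/2$ at the points of $\varrho\mathbb{Z}$, where $\varrho>0$. Put $g(x)=\sum_i(x_i^2/2+\psi(x_i))$. Then $x_\eta(b)=0$ for large $\eta$, so $e^*=0$.

We have $\partial\psi(k\varrho)=[(k-\frac12)\varrho,(k+\frac12)\varrho]$. So the $i$th coordinate of $x_\eta(b)$ equals $k\varrho$ whenever $|b_i-(1+2\eta)k\varrho|<\eta\varrho/2$. Let $\eta\in[\theta/8,\theta/4]$ and $s=1/((1+2\eta)\varrho)$. It follows that $\mathrm{df}(\eta)=0$ if
\[
\operatorname{dist}(sb_i,\mathbb{Z})<\theta/24\qquad\text{for all }i.
\]
For each $b$, the set of such $s\in\mathbb{R}$ meets every interval of some fixed length, by almost periodicity \cite{Bohr}. As $\varrho\to0$, the available $s$ fill an interval whose length tends to infinity. Hence, for each $b\ne0$ and all small $\varrho$, some $\eta\in[\theta/8,\theta/4]$ has
\[
\mathrm{df}(\eta)=0\qquad\text{and}\qquad\|Q_\eta(b)\|\le\eta\big(2\|b\|+\varrho\sqrt m/2\big)<\theta\|b\|.
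\]
For a small enough fixed $\varrho$, this event has probability at least $1-\theta$. The last claim holds because both criteria are at least $\|b-x_\eta(b)\|^2$.
\end{proof}

\section{Application to RB-IRG}

We return to the setting of \cite{KY}. Let $X=\prod_{i=1}^dX_i$ with each $X_i$ compact and convex, and let $g$ be $\mu$-strongly convex. For data $y$, an RB-IRG iteration fixes a subgradient $\tilde\nabla g(x_k)$, draws a block $i$ uniformly, and updates only that block:
\[
x_{k+1}^{(i)}=\mathcal{P}_{X_i}\big(x_k^{(i)}-\gamma_ks_k^{(i)}\big),\qquad s_k=A^T(Ax_k-y)+\eta_k\tilde\nabla g(x_k).
\]
Here $\mathcal{P}_{X_i}$ is the Euclidean projection. Let $R$, $G$ and $F$ be known positive upper bounds on the diameter of $X$, on $\|\tilde\nabla g\|$ over $X$, and on $\|A^T(Ax-y)\|$ over $X$. Assume $A\ne0$.

\begin{proposition}[\bf One run gives a record]\label{irg}
Let $m\ge20$, $\tau>0$ and $\delta'\in(0,1)$. In the above setting, one finite run of RB-IRG with a preassigned piecewise constant schedule gives a $\tau$-record of $y$ with probability at least $1-\delta'$. Theorem \ref{main} remains valid if PA obtains its records from independent runs with $\delta'=\delta/(10(1+|\log_2\tau|)^2)$.
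\end{proposition}

\begin{proof}
Adding two instances of \eqref{opt} gives $\|P_\eta(y)-P_{\eta'}(y)\|^2\le|\eta-\eta'|GR$. If $x_\infty$ minimizes $g$ over $X$, then \eqref{opt} and strong convexity give $\|x_\eta(y)-x_\infty\|\le2F/(\eta\mu)$. Take a decreasing grid $\eta^1>\dots>\eta^J>0$ that starts at $32\|A\|F/(\mu\tau)$, with gaps and last value at most $\tau^2/(64GR)$. Then every $P_\eta(y)$ is within $\tau/8$ of some $P_{\eta^j}(y)$.

In stage $j$, use $\eta=\eta^j$ and a constant step $\gamma\le d/(2\eta\mu)$. Strong convexity gives $s_k^T(x_k-x_\eta(y))\ge\eta\mu\|x_k-x_\eta(y)\|^2$. Since projections are nonexpansive, we obtain as in \cite{KY},
\[
\E\|x_{k+1}-x_\eta(y)\|^2\le\Big(1-\frac{2\gamma\eta\mu}d\Big)\E\|x_k-x_\eta(y)\|^2+\frac{\gamma^2(F+\eta G)^2}d.
\]
After $K$ steps, the mean squared distance is at most
\[
(1-2\gamma\eta\mu/d)^KR^2+\gamma(F+\eta G)^2/(2\eta\mu).
\]
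Choose $\gamma$ and then $K$ to make this at most $\delta'\tau^2/(64J\|A\|^2)$. By Markov's inequality, with probability at least $1-\delta'$, the last iterate $x^j$ of every stage satisfies $\|Ax^j-P_{\eta^j}(y)\|\le\tau/8$.

Save $x^j$ if $\|Ax^j-y\|\le(m+1)\tau$ and $Ax^j$ is farther than $\tau/2$ from the last saved fit, if there is one. On the above event, (i) and (ii) of Definition \ref{record} follow from the triangle inequality. The exact fits of consecutive saved stages differ by more than $\tau/4$, and their residual norms are at most $(m+2)\tau$. By Lemma \ref{path}(b), at most $16(m+2)^2+1\le m^3$ points are saved.

For the last claim, truncate each list at $m^3$ points and condition on the random blocks. The record in (G4) occurs only in the analysis and is taken to be exact. The bound on $\mathsf{Prob}(\mathcal{G})$ is unchanged, since it uses only the sizes of the lists and their independence from the Gaussian vectors. PA makes at most two runs per level, so the values $\delta'$ sum to less than $\delta/2$. The proof of Theorem \ref{main} used only $\delta/2$ of the failure probability.
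\end{proof}

On $\mathcal{G}$, the number of runs is $\mathcal{O}(\ln(m+\|\bd\|/\sigma))$. The schedule above is conservative, and we make no claim that its iteration count is optimal.

\section{Conclusion}

We determined the worst-case inner level price of not knowing the noise level, for convex regularization of least squares under Gaussian white noise. As long as the best error $e^*$ on the path stays below a constant less than $1$, the PA scheme attains $e^*/\sqrt{1-(e^*)^2}$ up to a vanishing remainder. No smaller continuous function vanishing at zero can be guaranteed. The output is an average of iterates saved from several runs on perturbed data. Whether a single stopped iterate can attain the same bound, and what the price is for non-Gaussian noise, are not settled here.

\end{document}
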